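# Finding Optimal Bayesian Networks Under Forbidden Ancestor Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

A precedence constraint "$a$ before $b$" on a Bayesian network can be read in two ways. Either all the constraints must hold in one topological order, or each constraint only forbids directed paths from $b$ to $a$. Under the first reading, constraints are known to speed up the $2^n$-time dynamic programming algorithm for finding an optimal network on $n$ nodes. We determine the cost of the second reading, which expresses the knowledge that $b$ is not a cause of $a$. The two readings agree exactly for interval orders. Already two disjoint constraints raise the cost to $3^n$, up to a factor $O(n)$. Our main result is that $k$ constraints cost $(\Theta(2^k/k))^n$: we give an algorithm with this running time, and a matching lower bound for $n\ge 2k^3$. We also determine the exponent, up to a constant factor, for parallel bucket orders. In particular, two chains can force $n^{\Omega(n)}$ operations even when every node has at most two parents. The lower bounds are unconditional and apply to every algorithm that combines the local scores by a fixed sequence of additions and maximizations.

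**Keywords:** ancestral constraint, dynamic programming, interval order, lower bound, structure learning

## 1. Introduction

Learning a Bayesian network (BN) from data is commonly formulated as maximizing a decomposable score over directed acyclic graphs (DAGs). Dynamic programming (DP) solves this problem on $n$ nodes in $O(n^22^n)$ operations (Ott and Miyano, 2003; Koivisto and Sood, 2004; Silander and Myllymäki, 2006). The modeler often knows something about the DAG beforehand, and one would like such knowledge to make the search cheaper. Parviainen and Koivisto (2013) achieved this for precedence constraints: given a partial order on the nodes, their algorithm visits only the ideals of the order.

Their article describes the constraints in two ways. Its introduction explains that placing $a$ before $b$ rules out directed paths from $b$ to $a$. Its theorems use *compatibility*, which asks for a topological order of the DAG that satisfies all the constraints at once. The second requirement is strictly stronger. The difference does not affect their space-time tradeoffs, and compatibility is the right notion when the constraints record the order of events in time. But knowledge that comes from experiments is of the first kind. Finding that an intervention on $b$ leaves $a$ unchanged is evidence only against paths from $b$ to $a$ (Borboudakis and Tsamardinos, 2012). Imposing compatibility may then exclude the true network.

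In this article we ask what it costs to enforce precedence constraints as constraints on paths. It turns out that the constraints now make DP more expensive, and that the increase can be determined closely. An algorithm that builds the DAG node by node must remember, for each node already placed, which of the remaining nodes it may not reach. With $k$ constraints this suggests $(2^k+1)^n$ states. We show that the base can be reduced by a factor of order $k$, by choosing the topological order so that some constraints expire before the table is at its largest. We also show that DP cannot save more.

Section 2 compares the two readings and introduces the model of computation. Section 3 treats two constraints, the smallest case in which the readings differ. Section 4 presents a general algorithm and proves that the base of its running time cannot be improved in general. Section 5 contains the main result on $k$ constraints. Section 6 turns to parallel bucket orders and bounded indegree, and Section 7 discusses the results.

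The closest earlier work is by Chen et al. (2016), who learn optimal networks under ancestral constraints by A\* search. Li and van Beek (2018) handle such constraints by local search, and Chou et al. (2022) study them for arborescences. We know of no earlier worst-case analysis in terms of the number or structure of the constraints. Section 7 gives a fuller account of the ideas we borrow.

## 2. Preliminaries

This section states the problem and proves the two lemmas on which all our lower bounds rest.

### 2.1 Two Readings of a Precedence Constraint

Let $N$ be a set of $n$ nodes. We identify a DAG with its arc set $A$, write $uv$ for an arc from $u$ to $v$, and write $A_v$ for the parent set of $v$. Every node counts as its own ancestor. The score of $A$ is $f(A)=\sum_v f_v(A_v)$, where the *local scores* $f_v(Z)$ are real numbers given as input. All parent sets are allowed unless a maximum indegree is mentioned. Partial orders are strict, and $\log$ denotes the binary logarithm.

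**Definition 1 (obedience and compatibility)** A *constraint set* $R$ is a set of ordered pairs of distinct nodes. A DAG $A$ *obeys* $R$ if it has no directed path from $b$ to $a$ for any $ab\in R$. It is *compatible* with $R$ if $A\cup R$ is acyclic.

Our problem is to maximize $f(A)$ over the DAGs that obey $R$, which we call *feasible*. We call $a$ the *target* of the constraint $ab$. A node that occurs in no constraint is *free*. Compatibility clearly implies obedience, but the converse fails.

**Example 1** Let $P=\{a_1b_1,a_2b_2\}$. The DAG $\{b_1a_2,b_2a_1\}$ obeys $P$, but its union with $P$ is a directed cycle.

A partial order $P$ is an *interval order* if $a_1b_1,a_2b_2\in P$ implies $a_1b_2\in P$ or $a_2b_1\in P$ (Fishburn, 1970). If the implication fails, then by transitivity the four nodes are distinct and induce the order of Example 1. A standard shortcut argument shows that this is the only obstruction.

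**Proposition 2** *Every DAG that obeys a partial order $P$ is compatible with $P$ if and only if $P$ is an interval order.*

**Proof** "Only if" follows from Example 1. For "if", suppose $A$ obeys $P$ and $A\cup P$ has a closed walk. Choose one with the fewest steps outside $A$. There is at least one such step, as $A$ is acyclic, and there are at least two, as $A$ obeys $P$. Let $a_1b_1$ and $a_2b_2$ be two of them, named so that $a_1b_2\in P$. Replace the stretch of the walk that begins with the first and ends with the second by the single step $a_1b_2$. The result contradicts the choice of the walk. ■

Thus the algorithm of Parviainen and Koivisto (2013) solves our problem for interval orders.

### 2.2 Pure Dynamic Programming

The basic DP algorithm first computes $\hat f_v(Y)$, the best score of an allowed parent set of $v$ within $Y$, for all $v$ and $Y\subseteq N\setminus\{v\}$. This takes $O(n^22^n)$ operations (Ott and Miyano, 2003). It then obtains the optimal score $g(N)$ from $g(\emptyset)=0$ and

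$$g(Y)=\max_{v\in Y}\big\{g(Y\setminus\{v\})+\hat f_v(Y\setminus\{v\})\big\}.\tag{1}$$

This algorithm, the schemes of Parviainen and Koivisto (2013), and our own algorithms all have the following form.

**Definition 3 (circuit)** A *circuit* takes local scores and real constants as inputs. Each of its gates computes the sum or the maximum of two earlier values. We denote by $T(R)$ the least number of gates in a circuit that outputs the optimal score of a feasible DAG for all real local scores. We write $T_d(R)$ when feasible DAGs must also have indegree at most $d$.

Such circuits are the usual model of *pure* DP. A circuit may depend arbitrarily on $R$, and it need not process the nodes in a topological order. The next lemma adapts the decomposition technique of Jerrum and Snir (1982).

**Lemma 4** *In a circuit as above, each relevant sum gate $G$ can be given a partition of $N$ into three possibly empty parts $S_1,S_2,S_3$ and a collection $\mathcal A(G)$ of feasible DAGs, so that the following hold.*

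*(i) If $A,A'\in\mathcal A(G)$, then taking the parent sets from $A'$ in one part and from $A$ in the other two gives a feasible DAG.*

*(ii) Consider any property that holds for $N$ and fails for all sets of at most one node. Every feasible DAG belongs to $\mathcal A(G)$ for some gate $G$ such that $S_1\cup S_2$ has the property and neither $S_1$ nor $S_2$ has it.*

**Proof** A *parse tree* is obtained by unfolding the circuit from the output, following both inputs of every sum gate and one input of every maximum gate. A gate is relevant if it occurs in a parse tree. The output is the maximum, over the parse trees, of the sum of the leaves. Scaling the local scores by a factor that tends to infinity shows that the constants can be ignored.

Consequently, the vectors that count the leaves $f_v(Z)$ of the parse trees have the same convex hull as the incidence vectors of the feasible DAGs. The latter are 0–1 vectors, so they are the vertices of the hull and its only integer points. Hence every parse tree lists the parent sets of a feasible DAG, once each, and every feasible DAG has a parse tree.

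The subtree below an occurrence of a gate can be replaced by the subtree below any other occurrence of that gate. Each node must still receive exactly one parent set, so the set of nodes listed below a gate depends only on the gate. For a sum gate $G$, let $S_1$ and $S_2$ be these sets for its two inputs, and let $S_3$ consist of the other nodes. Let $\mathcal A(G)$ consist of the DAGs that have a parse tree through $G$. Replacing one or both subtrees proves (i).

For (ii), take a lowest vertex of a parse tree whose node set has the property. It is neither a leaf nor a maximum gate, so it is a sum gate of the required kind. ■

Let $U$ be a set of at least two nodes. Call a gate *balanced* for $U$ if one of its parts, $S$, contains between $|U|/3$ and $2|U|/3$ nodes of $U$. We then call $S$ and $N\setminus S$ its *sides*. Applying (ii) to the property of containing more than $2|U|/3$ nodes of $U$, we see that every feasible DAG belongs to $\mathcal A(G)$ for some balanced gate $G$.

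**Lemma 5 (exchange)** *Let $A,A'\in\mathcal A(G)$, $cu\in A'$, and $uw\in A$, where $u$ and $w$ lie in different parts of $G$. If $A\cap A'$ contains paths, possibly of length zero, from $b$ to $c$ and from $w$ to $a$, then $ab$ is not a constraint.*

**Proof** Take the parent sets from $A'$ in the part of $u$ and from $A$ elsewhere. The resulting feasible DAG contains $A\cap A'$, $cu$, and $uw$. It therefore has a path from $b$ to $a$. ■

Each of our lower bounds uses a family of feasible DAGs in which certain free nodes, the *senders*, carry labels. The label of a sender determines both its parents and its children. Lemma 5 then shows that one gate can serve only a few labelings.

## 3. Two Constraints

We first illustrate the method on the obstruction of Example 1.

**Theorem 6** *If a partial order $P$ is not an interval order and leaves $m+1$ nodes free, then $T(P)\ge 3^m$.*

**Proof** Let $a_1,b_1,a_2,b_2$ induce the order of Example 1. Let $w$ be one free node, and let the other $m$ be senders. For $x\in\{0,1,2\}^m$, the DAG $A(x)$ has the arcs $wa_1$ and $wa_2$, and for each sender $u$ the arcs

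- $uw$, $ua_1$, and $ua_2$ if $x_u=0$;
- $b_1u$ and $ua_2$ if $x_u=1$;
- $b_2u$ and $ua_1$ if $x_u=2$.

Every $A(x)$ obeys $P$. Apply Lemma 4(ii) to the property of containing at least two of $a_1,a_2,w$. It shows that every $A(x)$ belongs to $\mathcal A(G)$ for a gate $G$ that has these three nodes in three different parts. We show that such a gate serves at most one $x$.

Suppose $A(x),A(x')\in\mathcal A(G)$ and $x_u\ne x'_u$. By symmetry, assume $x'_u=1$. If $x_u=0$, then $w$ or $a_1$ lies outside the part of $u$, and Lemma 5 contradicts $a_1b_1\in P$. If $x_u=2$, then $a_1$ or $a_2$ lies outside the part of $u$. In the former case apply Lemma 5 to $b_1u\in A(x')$ and $ua_1\in A(x)$, and in the latter to $b_2u\in A(x)$ and $ua_2\in A(x')$. Either case gives a contradiction. ■

For partial orders on $o(n)$ of the nodes there is thus a gap. Interval orders need at most $O(n^22^n)$ operations, and all other orders need at least $3^{n-o(n)}$. The next section shows that the base 3 is attained.

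## 4. The Blocked Set Approach

This section gives an algorithm for an arbitrary constraint set and then shows that its analysis is tight.

### 4.1 Dynamic Programming over Labeled Sets

For $X\subseteq N$, let $R(X)=\{a: ab\in R\text{ for some }b\in X\}$. Suppose the nodes of $Y$ have been placed, and $u\in Y$ has the ancestor set $X$. Then the unplaced nodes that $u$ must not reach form its *blocked set* $R(X)\setminus Y$. Accordingly, define

$$\Lambda(Y)=\{R(X)\setminus Y: X\subseteq Y\},\qquad \beta(R)=\max_{Y\subseteq N}|\Lambda(Y)|.$$

Let $\mathcal Y$ be a collection of node sets that includes $\emptyset$ and $N$. A *state* is a pair $(Y,\lambda)$ with $Y\in\mathcal Y$ and $\lambda:Y\to\Lambda(Y)$. A *move* from this state selects a node $v\notin Y$ with $Y'=Y\cup\{v\}\in\mathcal Y$, and a set $D\in\Lambda(Y')$ with $R(\{v\})\setminus Y\subseteq D$. It leads to the state $(Y',\lambda')$, where

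$$\lambda'(v)=D,\qquad \lambda'(u)=\lambda(u)\setminus\{v\}\quad\text{for }u\in Y.$$

The weight of the move is $\hat f_v(\{u\in Y:\lambda(u)\subseteq D\})$. There is one state with $Y=\emptyset$ and one with $Y=N$. Let $g^{\mathcal Y}$ be the maximum weight of a sequence of moves from the former to the latter, or $-\infty$ if there is none.

**Lemma 7** *The value $g^{\mathcal Y}$ is the maximum score of a DAG that obeys $R$ and has a topological order with all prefixes in $\mathcal Y$. It can be computed with*

$$O\Big(n^22^n+n\,\beta(R)\sum_{Y\in\mathcal Y}|\Lambda(Y)|^{|Y|}\Big)$$

*additions and maximizations.*

**Proof** Given a sequence of moves, give each node a parent set that attains the weight of its move. By induction, $R(\{b\})\setminus Y\subseteq\lambda(u)$ whenever $b$ is an ancestor of $u\in Y$. When $v$ is placed, every proper ancestor $b$ of $v$ is an ancestor of some parent $u$, so $R(\{b\})\setminus Y\subseteq\lambda(u)\subseteq D$. As $v\notin D\cup Y$, we get $vb\notin R$. So the DAG obeys $R$.

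Conversely, let $A$ obey $R$ and have a suitable topological order. Place the nodes in this order, and let $\lambda(u)$ always be the true blocked set of $u$ in $A$. These are valid moves. If $u$ is a parent of the node $v$ being placed, then $v\notin\lambda(u)$ because $A$ obeys $R$. Since the ancestors of $u$ are ancestors of $v$, it follows that $\lambda(u)\subseteq D$. The move therefore has weight at least $f_v(A_v)$.

Finally, process the reachable states in order of $|Y|$. At most $n\beta(R)$ moves leave each state. ■

Listing and indexing the states adds only a polynomial factor to the running time, and an optimal DAG is recovered by tracing back the moves. Moreover, any interval order among the constraints can be enforced without labels.

**Theorem 8** *Let $J$ be an interval order, $R$ a constraint set, and $\beta=\beta(R)$. Then*

$$T(J\cup R)=O\big(n^22^n+n\beta(\beta+1)^n\big).$$

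**Proof** Let $\mathcal Y$ consist of the ideals of $J$, that is, the sets $Y$ with $J(Y)\subseteq Y$. By Proposition 2, a DAG obeys $J$ exactly when it has a topological order with all prefixes in $\mathcal Y$. Now apply Lemma 7 and the identity $\sum_{Y\subseteq N}\beta^{|Y|}=(\beta+1)^n$. ■

A single constraint is an interval order and has $\beta=2$. Together with Theorem 6 this gives:

**Corollary 9** *If $P$ consists of two disjoint constraints and $n\ge5$, then $3^{n-5}\le T(P)=O(n3^n)$.*

### 4.2 The Base Is Optimal

The base $\beta+1$ is the best possible for every fixed partial order $R$.

**Theorem 10** *Fix a partial order $R$ on a set $M$. Let $P_n$ consist of $R$ and a chain on $\ell$ other nodes, where $\ell\to\infty$ and $\ell=o(n)$. Then $T(P_n)=(\beta(R)+1)^{n\pm o(n)}$.*

**Proof** The upper bound is Theorem 8. For the lower bound, choose $Y\subseteq M$ with $|\Lambda(Y)|=\beta=\beta(R)$. For each $D\in\Lambda(Y)$, choose $X_D\subseteq Y$ with $R(X_D)\setminus Y=D$. Let $h=\lfloor\ell/2\rfloor$, and let the chain begin $a_1,b_1,\ldots,a_h,b_h$. A path from $b_s$ to $a_t$ is then forbidden exactly when $t\le s$.

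Arrange $h\beta$ free nodes $w_{t,D}$ in a grid, with rows $t=1,\ldots,h$ and columns $D\in\Lambda(Y)$. Each $w_{t,D}$ has arcs to $a_t$ and to all nodes of $M\setminus(Y\cup D)$. Let $r=\lceil n/(h\sqrt{\log h})\rceil$. The remaining free nodes are senders of two kinds.

- There are $rh$ *row senders*. They are labeled uniformly at random, subject to each label $t=1,\ldots,h$ occurring $r$ times. A sender labeled $t$ has the parent $b_{t-1}$, or none if $t=1$. Its children are the nodes of row $t$.
- The other $m=n-o(n)$ are *column senders*, with independent uniform labels from $\Lambda(Y)\cup\{*\}$. A sender labeled $D$ has the parent set $X_D$, and its children are the nodes of column $D$. A sender labeled $*$ has the parent $b_h$ and no children.

The resulting DAG $A(x)$ obeys $P_n$ for every labeling $x$. Fix a gate $G$ that is balanced for the grid. It suffices to show that, for large $n$, the probability of $A(x)\in\mathcal A(G)$ is at most $(\beta+1)^{-m}$. Let $A(x),A(x')\in\mathcal A(G)$.

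Suppose first that every column meets both sides. A column sender $u$ with $x_u=D$ then has a child on the other side, and Lemma 5 gives $x'_u\ne *$ and $x'_u\subseteq D$. By symmetry, $x$ and $x'$ agree on all column senders, which proves the bound.

Otherwise some column lies within one side. The other side meets at least $h/3$ rows, so there is a set $H$ of $s=\lceil h/3\rceil$ rows that meet both sides. If a row sender has $x_u\in H$, Lemma 5 gives $x'_u\le x_u$. Hence $x_u=x'_u$ whenever both lie in $H$. So, within $\mathcal A(G)$, the set of row senders with labels in $H$ determines those labels. There are at most $2^{rh}$ such sets, and the probability is at most

$$2^{rh}\frac{(r!)^s}{(rs)!}\le 2^{rh}(e/s)^{rs}=2^{-\Omega(n\sqrt{\log h})}.$$

This is below $(\beta+1)^{-m}$ for large $n$. ■

## 5. The Cost of $k$ Constraints

Let $K$ be the set of targets of $R$, and let $k=|K|$. Blocked sets consist of unplaced targets, so

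$$|\Lambda(Y)|\le 2^{k-|Y\cap K|}.\tag{2}$$

Theorem 8 thus gives a base of at most $2^k+1$. We now show that the right order of magnitude is $2^k/k$. Throughout this section, $\kappa=\lceil\log k\rceil$.

### 5.1 Placing Targets Early

By (2), each target that is placed halves the bound on the number of labels. Before a target can be placed, however, all its ancestors must be. We therefore look for $\kappa$ targets whose ancestors leave enough other nodes unplaced.

For a DAG $A$, let $\sigma_A(u)$ be the set of targets of which $u$ is not an ancestor. Call a subset of $K$ *small* if it has fewer than $k/2-\sqrt{k\ln k}$ elements.

**Lemma 11** *Let $k$ exceed a sufficiently large absolute constant. If $\sigma_A(u)$ is small for at most $n/2$ nodes $u$, then $A$ has a topological order in which every prefix $Y$ satisfies*

$$(k-|Y\cap K|)\,|Y|\le(k-\log k+4)\,n.\tag{3}$$

**Proof** Let $U_0$ consist of the nodes $u$ for which $\sigma_A(u)$ is not small. Choose distinct targets $a_1,\ldots,a_\kappa$ in turn, each maximizing the size of $U_i=\{u\in U_{i-1}:a_i\in\sigma_A(u)\}$. For every $u\in U_{i-1}$, the set $\sigma_A(u)$ contains at least $k/2-\sqrt{k\ln k}-\kappa$ targets not yet chosen. By averaging, for large $k$,

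$$|U_i|\ge\frac n2\cdot2^{-i}\Big(1-\frac{2(\sqrt{k\ln k}+\kappa)}{k}\Big)^{\kappa}\ge 2^{-i-2}n.$$

Let $X_i$ be the set of all ancestors of $a_1,\ldots,a_i$. It is disjoint from $U_i$. The sets $X_i$ are nested and closed under taking ancestors, so some topological order has all of them as prefixes.

Let $Y$ be a prefix of this order, and let $t=|Y\cap K|$. If $t\ge\kappa$, then (3) is immediate. Otherwise $Y\subseteq X_{t+1}$, because $X_{t+1}$ contains more than $t$ targets. Hence

$$(k-t)\frac{|Y|}{n}\le(k-t)(1-2^{-t-3})\le k-t-k2^{-t-4}\le k-\log k+4.$$

The second inequality uses $t\le k/2$, and the third uses $2^z\ge z$ at $z=\log k-t-4$. ■

The DAGs not covered by the lemma have atypical maps $\sigma_A$, and these are few enough to be enumerated.

**Proposition 12** *There is an absolute constant $C$ such that, for every constraint set with $k\ge1$ targets, pure DP finds an optimal feasible DAG in time $(C2^k/k)^n$.*

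**Proof** For bounded $k$, use Theorem 8 with $J=\emptyset$. For large $k$, return the better result of two searches.

The first search applies Lemma 7 to the collection $\mathcal Y$ of sets that satisfy (3). By (2), it has at most $2^n(16\cdot2^k/k)^n$ states, with at most $n2^k\le n2^n$ moves from each. By Lemma 11, it covers every feasible DAG for which at most $n/2$ of the sets $\sigma_A(u)$ are small.

The second search enumerates the maps $\sigma:N\to2^K$ that take a small value at more than $n/2$ nodes. By Hoeffding's inequality, at most a fraction $k^{-2}$ of the subsets of $K$ are small. So there are at most $2^n2^{kn}k^{-n}$ such maps. Keep those that satisfy $R(\{v\})\subseteq\sigma(v)$ and $v\notin\sigma(v)$ for all $v$. For each, run recurrence (1), allowing $u$ as a parent of $v$ only if $\sigma(u)\subseteq\sigma(v)$.

Every DAG found in this way is feasible, since a path from $b$ to $a$ with $ab\in R$ would give $a\in\sigma(b)\subseteq\sigma(a)$. Every feasible DAG $A$ not covered by Lemma 11 is allowed when $\sigma=\sigma_A$. The second search takes time $(4\cdot2^k/k)^n n^{O(1)}$. ■

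### 5.2 A Matching Lower Bound

Let $P=\{a_1b_1,\ldots,a_kb_k\}$ consist of $k\ge3$ disjoint constraints. Reserve a free node $w_{ij}$ for each unordered pair of distinct indices. The remaining $m=n-2k-\binom k2$ free nodes are senders. Given a label $x_u\subseteq\{1,\ldots,k\}$ for each sender $u$, let $A(x)$ have the arcs

- $w_{ij}a_i$ and $w_{ij}a_j$ for all pairs $\{i,j\}$;
- $b_iu$ for $i\notin x_u$;
- $ua_i$ for $i\in x_u$, and $uw_{ij}$ for $\{i,j\}\subseteq x_u$.

Every $A(x)$ obeys $P$. For a node set $S$ that contains $a_i$, define

$$\Gamma_S(i)=\{j: a_j\notin S\text{ and }w_{ij}\notin S\}.$$

For a given gate, write $\Gamma(i)=\Gamma_S(i)$, where $S$ is the part that contains $a_i$. Since $w_{ij}$ lies in only one part,

$$j\in\Gamma(i)\ \text{ or }\ i\in\Gamma(j)\quad\text{whenever $a_i$ and $a_j$ lie in different parts.}\tag{4}$$

The sets $\Gamma(i)$ limit how much a label can vary within one gate.

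**Lemma 13** *If $A(x),A(x')\in\mathcal A(G)$ and $i$ belongs to exactly one of $x_u$ and $x'_u$, then $x_u\cap\Gamma(i)=\emptyset$.*

**Proof** By Lemma 5, the two labels agree at every index $j$ for which $a_j$ lies outside the part of $u$. In particular, $a_i$ lies in the part of $u$. Suppose $j\in x_u\cap\Gamma(i)$. Then $a_j$ and $w_{ij}$ lie outside this part, and so $j\in x'_u$ as well. One of the two DAGs thus contains $uw_{ij}$, and the other contains $b_iu$. Lemma 5 now contradicts $a_ib_i\in P$. ■

Call $2^{-|\Gamma(i)|}$ the *weight* of the index $i$. It is the probability that a uniformly random label misses $\Gamma(i)$. The main step is to find a gate of small total weight.

**Lemma 14** *There is an absolute constant $c_0$ such that every feasible DAG belongs to $\mathcal A(G)$ for a gate $G$ at which the indices have total weight at most $\log k+c_0$.*

**Proof** Say that $i$ is *hidden* in $S$ if $a_i\in S$ and $|\Gamma_S(i)|\le\kappa$. Apply Lemma 4(ii) to the property of hiding at least $\kappa$ indices. This is permitted because $2\le\kappa\le k$. We first find, for each part $S_r$, a set $H_r$ of at most $2\kappa$ of its indices that has weight at most $\kappa$, such that all other indices together have weight $O(1)$.

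For $r=1,2$, let $H_r$ consist of the indices hidden in $S_r$. There are fewer than $\kappa$ of them. The other indices of these two parts have total weight at most $k2^{-\kappa}\le1$.

For the third part, choose a set $M$ of exactly $\kappa$ indices hidden in $S_1\cup S_2$. For $a_j\in S_3$, let $e_j$ be the number of $i\in M$ with $w_{ij}\in S_3$. Then

$$|\Gamma(j)|\ge\kappa-e_j,\qquad \sum_j e_j=\sum_{i\in M}|\Gamma_{S_1\cup S_2}(i)|\le\kappa^2.$$

The indices with $e_j=0$ have total weight at most $1$. Those with $1\le e_j\le\kappa/2$ have total weight at most $\kappa^22^{-\kappa/2}=O(1)$. Let $H_3$ consist of those with $e_j>\kappa/2$, so that $|H_3|\le2\kappa$. As $2^z/z$ is nondecreasing on the positive integers, we have $2^{e_j-\kappa}\le e_j/\kappa$ for $j\in H_3$. Hence $H_3$ has weight at most $\kappa$.

It remains to show that the three sets together have weight at most $\kappa+O(1)$. This is clear unless some $H_r$ has weight above $\kappa/3$. In that case, let $B=\{i\in H_r:|\Gamma(i)|\le3\}$. The rest of $H_r$ has weight at most $2\kappa/16$, so $|B|\ge\kappa/5$.

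At most six indices belong to at least half of the sets $\Gamma(i)$ with $i\in B$. By (4), every other index $j$ with $a_j\notin S_r$ satisfies $|\Gamma(j)|\ge|B|/2\ge\kappa/10$. The two sets other than $H_r$ therefore have total weight at most $6+4\kappa2^{-\kappa/10}=O(1)$. ■

**Theorem 15 (main)** *There are absolute constants $c,C>0$ with the following properties. Under any $k\ge1$ constraints, an optimal DAG can be found by pure DP in time $(C2^k/k)^n$. If $P$ consists of $k$ disjoint constraints and $n\ge2k^3$, then $T(P)\ge(c2^k/k)^n$.*

**Proof** The first claim follows from Proposition 12, since $k$ constraints have at most $k$ targets. For the second we may assume $k\ge3$, by taking $c\le1/2$. As $n-m\le2k^2$, we have $m\ge k^3$ and $km\ge kn-n$.

Call a labeling $x$ *regular* if, for every $\Gamma\subseteq\{1,\ldots,k\}$, at most $(2^{-|\Gamma|}+1/k)m$ senders have a label disjoint from $\Gamma$. By Hoeffding's inequality, the fraction of labelings that are not regular is at most $2^ke^{-2m/k^2}\le1/2$.

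Let $x$ be regular, and let $G$ be the gate that Lemma 14 provides for $A(x)$. The number of pairs $(u,i)$ with $x_u\cap\Gamma(i)=\emptyset$ is at most $(\log k+c_0+1)m$. By Lemma 13, any other labeling served by $G$ differs from $x$ only at such pairs. So $G$ serves at most $(2^{c_0+1}k)^m$ labelings. At least $2^{km-1}$ regular labelings must be served by such gates, whence

$$T(P)\ge\frac{2^{km-1}}{(2^{c_0+1}k)^m}\ge\Big(\frac{2^k}{2^{c_0+3}\,k}\Big)^n.\qquad■$$

## 6. Parallel Bucket Orders

The lower bounds so far use nodes with many parents. We now allow a bound on the indegree and consider the class of orders that Parviainen and Koivisto (2013) used for their tradeoffs.

A *bucket order* of length $\ell$ arranges a set of nodes into $\ell$ nonempty buckets and places each node before all nodes of later buckets. Throughout this section, $P$ is a union of $p\ge2$ bucket orders on disjoint node sets, called its *components*, with lengths $\ell_1\ge\cdots\ge\ell_p\ge2$. We assume that at least $n/2$ nodes are free and that $2\le d<n$. Put

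$$Q=\ell_2\ell_3\cdots\ell_p,\qquad F=\sum_{i=0}^d\binom{n-1}{i}.$$

The longest component is an interval order, and the union of the others has $\beta\le Q$. Theorem 8 therefore gives $Q^{O(n)}$ operations, while listing all feasible DAGs gives $F^{O(n)}$. We show that the better of the two is optimal up to a constant factor in the exponent.

### 6.1 A Construction with Few Parents

We use expanders of every size. There are constants $\Delta$ and $\eta>0$ such that, for each $r\ge2$, some $r$-vertex graph has maximum degree at most $\Delta$ and second smallest Laplacian eigenvalue at least $\eta$ (see, for example, Alon, 2021). Cartesian products preserve the eigenvalue bound. In an $m$-vertex graph satisfying it, any $t$ vertices are joined to the others by at least $\eta t(m-t)/m$ edges.

**Lemma 16** *There are absolute constants $\varepsilon\in(0,1)$ and $q_0$ such that the following holds for positive integers $s$ and $q$ with $2s\le d$, $q\ge q_0$, and $sq^2\le\varepsilon n$. If the components can be split into $2s$ groups, each having a product of lengths at least $q^2$, then $T_d(P)\ge q^{\Omega(sn)}$.*

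**Proof** *Values.* From a component of length $\ell$, take a chain $a_1,b_1,\ldots,a_h,b_h$ with $h=\lfloor\ell/2\rfloor$. For $t=0,\ldots,h$, *level* $t$ has the source $b_t$ if $t>0$ and the sink $a_{t+1}$ if $t<h$. A path from the source of level $t'$ to the sink of level $t$ is forbidden exactly when $t'>t$.

A component has at least $\max\{2,\sqrt\ell\}$ levels. In each group we can therefore keep at most $q$ components and choose $q$ distinct vectors of levels, with one coordinate per kept component. We call these vectors the *values* of the group and number them $1,\ldots,q$. The sources of a value may reach its own sinks and the sinks of all other groups. Of two distinct values in one group, one has a source that must not reach some sink of the other.

*Slots.* Let $m\ge sq^2$ be a multiple of $q^2$. Take the Cartesian product of expanders on $q$, $q$, and $m/q^2$ vertices, omitting the last factor if $m=q^2$. Call its $m$ vertices *slots*. Assign each edge to a pair $(j,y)$ with $j\in\{1,2\}$ such that both ends have $j$th coordinate $y$. Split the edges assigned to each pair into *bundles* of at most $s$ edges, using $O(m/s+q)$ bundles in all.

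*The random DAG.* Index the groups by $(i,j)$, with $1\le i\le s$ and $j\in\{1,2\}$. For every value of every group, take two free nodes: an *entry*, whose parents are the sources of the value, and an *exit*, whose children are its sinks.

Take $m$ senders and independent uniformly random bijections $\pi_1,\ldots,\pi_s$ from the senders to the slots. The value of a sender $u$ in group $(i,j)$ is the $j$th coordinate of $\pi_i(u)$. The parents of $u$ are the entries of its $2s$ values.

For each $i$ and each bundle, assigned to $(j,y)$ say, take a free node called a *receiver* of group $(i,j)$. Its parents are the at most $2s$ senders that $\pi_i$ maps to the ends of the edges in the bundle. Its child is the exit of value $y$ in that group.

The arcs that do not touch senders are fixed, and there are $O(m+sq^2)=O(m)$ of them. Wherever more than two of them enter a node, replace them by a binary tree of further free nodes. The DAG then has indegree at most $2s\le d$. It obeys $P$, because every path between two nodes that are not free leads from a source of one of some sender's values to a sink of one of the same sender's values. The construction uses $O(m)$ free nodes, so for small enough $\varepsilon$ we can take $m=\Theta(n)$.

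*Counting.* Fix a gate $G$ that is balanced for the senders. Say that a sender is *exposed* in a group if it is a parent of a receiver of that group on the other side. For each $i$, expansion gives $\Omega(m)$ edges whose ends hold, under $\pi_i$, senders on different sides. The receiver of such an edge exposes one of the two senders. The slots have bounded degree, so at least $\delta m$ senders are exposed in one of the groups $(i,1)$ and $(i,2)$, for an absolute constant $\delta>0$.

If a sender is exposed in the same group in two of our DAGs in $\mathcal A(G)$, then by Lemma 5 it has the same value there in both. Fix one of the at most $2^{2sm}$ patterns of exposure. For every $i$, the pattern then prescribes one coordinate of $\pi_i$ for $t=\lceil\delta m\rceil$ given senders. This has probability at most

$$\frac{(m/q)^t}{m(m-1)\cdots(m-t+1)}\le(e/q)^t.$$

Thus the random DAG belongs to $\mathcal A(G)$ with probability at most $\big(4(e/q)^\delta\big)^{sm}$. This is at most $q^{-\delta sm/2}$ when $q_0$ is large enough. Since the balanced gates together serve all feasible DAGs, the lemma follows. ■

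### 6.2 The Exponent

**Theorem 17** *If $\min\{Q,F\}$ exceeds a sufficiently large absolute constant, then $T_d(P)=\min\{Q,F\}^{\Theta(n)}$, with absolute constants in the exponent.*

**Proof** Put $L=\log\min\{Q,F\}$. It remains to choose the parameters of Lemma 16 so that $s\log q=\Omega(L)$.

Let $\phi(z)=z\log(en/z)$. On $(0,n]$, the function $\phi(z)$ increases and $\phi(z)/z$ decreases. We have $L\le\log F\le\phi(d)$ and $L\le\log Q\le n$. Set $\ell_i=1$ for $i>p$. Since $\ell_i\le n/i$, we also have $\sum_{i\le t}\log\ell_i\le\phi(t)$ for $t\le n$.

Deal the components to $2s$ groups in rotation, longest first. The logarithm of the product of lengths in each group is then at least

$$\frac1{2s}\sum_{i\ge2s}\log\ell_i.\tag{5}$$

Let $c_1\ge2$ be a constant that is large in terms of $\varepsilon$ and $q_0$.

If $\phi(2)>L/c_1$, then $L=O(\log n)$. Take $s=1$ and $q=\lfloor\min\{Q^{1/4},\sqrt{\varepsilon n}\}\rfloor$. By (5), both products are at least $\sqrt Q\ge q^2$. For large $L$ we have $q\ge q_0$ and $\log q=\Omega(L)$.

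Otherwise, let $s\le n/2$ be the largest integer with $\phi(2s)\le L/c_1$. Then $2s\le d$ and $2s\le n/c_1$. By maximality, $\phi(2s)\ge\phi(2s+2)/2>L/(2c_1)$. The quantity (5) is at least

$$\frac{L-\phi(2s)}{2s}\ge\frac{\phi(2s)}{2s}\ge\log\frac ns.$$

So we may take $q=\lfloor\sqrt{\varepsilon n/s}\rfloor$. As $n/s\ge2c_1$, we get $q\ge q_0$ and $s\log q=\Omega(\phi(2s))=\Omega(L)$. ■

**Corollary 18** *If $P$ consists of two disjoint chains of $\lfloor n/4\rfloor$ nodes each, then $T_2(P)=n^{\Theta(n)}$. If $P$ consists of $\lfloor n/4\rfloor$ disjoint constraints, then $T(P)=2^{\Theta(n^2)}$.*

## 7. Discussion

Table 1 compares the two readings. Placing orders in parallel reduces the number of ideals, and with it the work of the ideal-based algorithm. Under the path reading it increases the cost, until DP is no better than exhaustive search up to a constant factor in the exponent.

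| Constraints | Ideals (compatibility) | Operations of pure DP (paths) |
|---|---|---|
| Interval order | at most $2^n$ | $O(n^22^n)$ |
| Two disjoint pairs | $(3/4)^2\,2^n$ | between $3^{n-5}$ and $O(n3^n)$ |
| $k$ disjoint pairs, $n\ge2k^3$ | $(3/4)^k\,2^n$ | $(\Theta(2^k/k))^n$ |
| Two chains of $n/4$ nodes | $(n/4+1)^2\,2^{n/2}$ | $n^{\Theta(n)}$, for any $d\ge2$ |
| $n/4$ disjoint pairs | $(3/4)^{n/4}\,2^n$ | $2^{\Theta(n^2)}$ |

*Table 1: The same precedence constraints under the two readings.*

Several ingredients come from earlier work. That ancestral and ordering constraints differ is not new: Chen et al. (2016) derive sound ordering constraints from ancestral ones to strengthen their search. Recording which placed nodes descend from a given node is the idea behind the $3^n$-type algorithm of Parviainen and Koivisto (2011) for the posterior probability of an ancestor relation, and Section 4.1 extends that bookkeeping. Counting unions of neighborhoods across a cut, as $\beta$ does, underlies Boolean-width (Bui-Xuan et al., 2011). The method of Jerrum and Snir (1982) has been used to bound pure DP for independent sets (Korhonen, 2021) and for connectivity problems (Kluk and Nederlof, 2025). The recent improvements of the space-time tradeoff (Ameli et al., 2026; Dallant and Kozma, 2026; Andoni et al., 2026) concern optimization over linear orders and do not address path constraints.

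The results have limitations. The lower bounds concern circuits that must be correct for all real local scores. They do not apply to methods that branch on the scores or use subtraction, and such methods can be exponentially faster than pure DP on other problems (Jukna and Seiwert, 2019). The bounds also need many free nodes, and only Theorem 17 and its corollary cover bounded indegree. On the algorithmic side, we have not optimized the constant in Proposition 12. For a handful of constraints the algorithm to use is that of Theorem 8, which has a base of at most $2^{k-1}+1$ when one constraint is taken as $J$.

Two questions remain open. We do not know the exact base for three disjoint constraints, which our results place between 3 and 5. Nor do we know whether the base for $k$ disjoint constraints, divided by $2^k/k$, tends to a limit.
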